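# A LONG-STEP DUAL SIMPLEX ALGORITHM WITH A NEARLY QUADRATIC EXPECTED NUMBER OF PIVOTS FOR INTEGRAL FLOW AND TOTALLY UNIMODULAR PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Nakayama gave a polynomial dual simplex algorithm that works directly on a capacitated network. Its pivot bound, and those of its successors, grow at least linearly with the number of arcs. We give a randomized rule for the dual simplex method with long (bound-flipping) steps for which this factor disappears. Suppose that a connected network has $n$ vertices, and integral supplies and capacities of total absolute value $\Gamma<\infty$. From any spanning tree and for any costs, the rule solves the minimum cost flow problem in at most $4n^2\ln(3n\Gamma)$ expected pivots. Every rule needs $\Omega(n^2)$ pivots from some starting trees, even when $\Gamma=O(n^3)$. The rule also solves any totally unimodular program with $d$ equations and integral right-hand side and bounds in $O(d^2\log(V+d))$ expected pivots, from a dual feasible basis of total infeasibility $V$. If there are no upper bounds, all its pivots are ordinary ones.

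## 0. Background

Ikura and Nemhauser [10] obtained a polynomial dual simplex algorithm for the Hitchcock problem. Nakayama [13] carried their method over to networks with $n$ vertices, $m$ arcs and integral capacities at most $u_{\max}$, and needed $O(n^3m\log(2u_{\max}))$ pivots. His aim was to avoid the reduction to a Hitchcock problem, which creates a vertex for every capacitated arc. Orlin, Plotkin and Tardos [15] reached $O(m^2\log n)$ pivots by way of the uncapacitated problem. Armstrong and Jin [1] then gained a factor $m/n$ by working on the capacitated network itself. As far as we know, no published pivot bound for the dual simplex method on general capacitated networks is of order below $mn$.

For totally unimodular programs in dimension $d$, Dyer and Frieze [8] gave a randomized polynomial simplex method. Later work includes [5, 7, 9]. The method of Dadush and Hähnle [7] takes $O(d^4\log d)$ expected pivots, which need not improve the objective. They also bound the diameter by $O(d^3\log d)$, improving on [4]. Narayanan, Shah and Srivastava [14] give a nonconstructive diameter bound for bounded polytopes, which is nearly quadratic in $d$ but depends on the right-hand side.

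A basis of a capacitated network has only $n-1$ arcs. We therefore ask whether capacities need increase the number of basis changes at all. We use the long-step ratio test, the usual form of the dual simplex method for bounded variables [11, 12]. In one pivot it exchanges one basic variable, and it may move several nonbasic variables to their opposite bounds. We prove the following results.

1. With integral supplies and finite integral capacities of total absolute value $\Gamma$, a minimum cost flow is found from any spanning tree in at most $4n^2\ln(3n\Gamma)$ expected long-step pivots (Theorem 5.1).
2. Every totally unimodular program with $d$ equations and integral right-hand side and bounds is solved in at most $4d^2\ln(3(V+d))$ expected long-step pivots. Here $V$ is the total infeasibility of a given dual feasible basis (Theorem 5.2).
3. For totally unimodular programs without upper bounds, the pivots are ordinary ones. A restarted version then takes $O(d^3\log d)$ expected pivots for arbitrary real data (Theorem 5.3).

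The first two bounds are optimal up to the logarithm, by a classical example (Proposition 5.4). No scaling is used, and every pivot is a dual simplex pivot for the given problem. These are results on pivot counts. We do not obtain a nearly quadratic bound on the number of bound flips, and the running time does not compete with that of [6].

As in [10, 13], infeasibility is measured by a deficiency. We do not require it to decrease, and use it only to decide where a step ends. The analysis follows a random point through the regions in which the bases are optimal, a viewpoint taken from [4, 7, 8, 9]. The random stopping rule adapts an idea from rejection-free Monte Carlo sampling [16, 20]. We assume exact real arithmetic and access to uniform random numbers.

## 1. Minimum Cost Flow Problem with a General Matrix

Let $A$ be an integral $d\times m$ matrix of rank $d\ge1$, with columns $a_1,\dots,a_m$. Let $b\in\mathbb R^d$, $c\in\mathbb R^m$ and $0<u_j\le\infty$. We consider

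$$\text{(P):}\qquad \min\{c^Tx:\ Ax=b,\ 0\le x\le u\}.$$

A *basis* is a set $B$ of $d$ indices for which $A_B$ is nonsingular. Let $\Delta$ be the largest value of $|\det A_B|$. If $A$ is totally unimodular, then $\Delta=1$.

In the minimum cost flow problem on a connected network, $A$ is the vertex-arc incidence matrix with the row of a root vertex deleted. Then $d=n-1$, $\Delta=1$, and the bases are the spanning trees. We extend a vector of $\mathbb R^d$ to the root so that its entries sum to zero. The problem of [13] is the case $b=0$.

The dual problem is to maximize the concave function

$$\varphi(p)=b^Tp+\sum_{j}\inf\{(c_j-a_j^Tp)x_j:\ 0\le x_j\le u_j\}.$$

## 2. Dual Simplex Method with Long Steps

### 2.1. Potential and Basic Solution

The *potential* $p$ of a basis $B$ solves $a_j^Tp=c_j$ for $j\in B$. The *reduced costs* are $\bar c_j=c_j-a_j^Tp$. A nonbasic variable is assigned the bound $0$ if $\bar c_j>0$, the bound $u_j$ if $\bar c_j<0$, and either finite bound if $\bar c_j=0$.

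The basis is *dual feasible* if all assigned bounds are finite. Its *basic solution* $\bar x$ takes these nonbasic values and satisfies $A\bar x=b$. The *violation* of $j\in B$ is the distance from $\bar x_j$ to $[0,u_j]$. If all violations vanish, then $\bar x$ is optimal.

We assume that a dual feasible basis $B_0$ is given. When all capacities are finite, any basis will do. We also assume

**(ND)** In every basis, every nonbasic reduced cost is nonzero.

This only fixes a way of breaking ties. Replace $c$ by $c+\varepsilon\omega$, where $\omega_j=0$ on $B_0$. The other $\omega_j$ are independent, and uniform on $(0,1)$ or $(-1,0)$ according as $x_j$ starts at $0$ or at $u_j$. Then $B_0$ keeps its assigned bounds.

Each nonbasic reduced cost has the form $(c+\varepsilon\omega)^Tg$, where $g$ is one of finitely many nonzero vectors with $Ag=0$. No such $g$ is supported in $B_0$. So, with probability one, (ND) holds for all small $\varepsilon>0$. In computation, costs are pairs compared lexicographically. The resulting bases and pivots are valid for the original costs, except that a step may have length zero. From now on $\omega$ and $\varepsilon$ are fixed.

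### 2.2. Long-step Pivot Operation

Let $B$ be dual feasible, $j\in B$ and $I=B-j$. Let $z\ne0$ satisfy $z^Ta_i=0$ for $i\in I$, and consider the line $p+tz$.

If $z^Ta_k=0$, the reduced cost of $k$ is constant on this line. Otherwise it vanishes at the *breakpoint*

$$t_k=\bar c_k/(z^Ta_k),$$

and $I+k$ is a basis with potential $p+t_kz$. We have $t_j=0$, and the breakpoints are distinct by (ND).

For $z^Ta_k>0$, call $0$ the *near bound* of $x_k$ and $u_k$ its *far bound*. For $z^Ta_k<0$, interchange the names. The sign of the reduced cost assigns $x_k$ its near bound when $t<t_k$, and its far bound when $t>t_k$. Hence:

**(2.1)** $I+k$ is dual feasible if and only if all variables with earlier breakpoints have finite far bounds, and all those with later breakpoints have finite near bounds.

Between consecutive breakpoints, where $\varphi$ is finite, its slope is $z^T(b-Ax)$. Here the variables outside $I$ take their assigned bounds, and the values on $I$ do not matter.

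A *long-step pivot* replaces $B$ by a dual feasible basis $I+k$ with $t_k>0$, such that $\varphi$ is strictly increasing on $[0,t_k]$. A positive initial slope means that $\bar x_j$ lies beyond its far bound, so the leaving variable is infeasible. The pivot is *ordinary* if $t_k$ is the first positive breakpoint. A breakpoint can be passed only if both bounds of its variable are finite. So every pivot is ordinary when all $u_j=\infty$.

## 3. Randomized Refinement of the Method

### 3.1. Deficiency Function

A *state* is a pair $(B,x)$ in which $B$ is dual feasible, $0\le x\le u$, and the nonbasic variables take their assigned bounds. The equation $Ax=b$ need not hold. Put

$$r=b-Ax,\qquad v=A_B^{-1}r .$$

Then

$$r=\sum_{k\in B}v_ka_k,\qquad \bar x_k=x_k+v_k\quad(k\in B).\tag{3.1}$$

We fix a norm $\|\cdot\|$ on $\mathbb R^d$ and a number $\lambda\ge1$ with the following properties.

**(N1)** $\|A_B^{-1}r\|_\infty\le\|r\|$ for every basis $B$ and every $r$.

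**(N2)** $\|a_k\|\le\lambda$ for every $k$.

The *deficiency* of a state is $\|r\|$.

**Proposition 3.1.** (1) For a network, half the sum of the absolute values of the entries of $r$ over all vertices is such a norm, with $\lambda=1$.

(2) In general, $\|r\|=\Delta\cdot\min\{\|y\|_1:Ay=r\}$ is such a norm, with $\lambda=\Delta$.

**Proof:** (1) Each $v_k$ is, up to sign, the sum of $r$ over one side of the tree arc $k$. Since $r$ sums to zero, $|v_k|\le\|r\|$. An arc has two ends, which gives (N2).

(2) By Cramer's rule, the entries of $A_B^{-1}A$ are at most $\Delta$ in absolute value. This gives (N1). For (N2), let $y$ be a unit vector. □

### 3.2. Sliding Operation

The following procedure moves the variables in the order of the ratio test. For a network it sends flow across the cut of one tree arc. It stops when the ratio of the imbalance of that cut to the deficiency has fallen by a factor $\theta\in(0,1)$.

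**Procedure SLIDE$(B,x,j,\theta)$**

**Step 1:** If $v_j=0$, return $(B,x)$. Otherwise let $z$ be the row of $A_B^{-1}$ belonging to $j$, with its sign chosen so that $s=z^Tr>0$. Put $Q_0=s^\lambda/\|r\|$. List the indices with nonnegative breakpoints as $j=k_0,k_1,\dots$, in increasing order of breakpoint.

**Step 2:** For $i=0,1,\dots$ in turn, move $x_{k_i}$ continuously to its far bound, updating $r$ and $s=z^Tr$. At the first moment when

$$s^\lambda\le\theta\,Q_0\,\|r\|,\tag{3.2}$$

return the basis $B-j+k_i$ and the current $x$.

**Step 3:** If the list is exhausted, report that (P) is infeasible.

Multiplying $z$ by a positive number does not change the procedure.

**Proposition 3.2.** A report of infeasibility is correct. Otherwise SLIDE returns a state whose basis is $B$ or is obtained from $B$ by one long-step pivot. If Step 2 ends with $s=0$, then the returned basis is optimal.

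**Proof:** The quantity $s$ decreases strictly, and (3.2) holds if $s=0$. So $s>0$ before the stop, and the procedure cannot run forever towards an infinite bound.

In Step 3, every variable with $z^Ta_k\ne0$ is at its far bound. Thus $x$ maximizes $z^TAx$ subject to $0\le x\le u$. Since $z^TAx<z^Tb$, the problem is infeasible.

Suppose that the procedure stops while moving $x_{k_i}$. The variables $k_0,\dots,k_{i-1}$ have reached finite far bounds, so (2.1) shows that the result is a state. For $l<i$, the slope of $\varphi$ just after $t_{k_l}$ is the value of $s$ at the moment when $x_{k_l}$ reached its far bound. This value is positive.

Finally, if $s=0$ and $r\neq0$ at the stop, then (3.2) held earlier by continuity. So $s=0$ implies $r=0$, and then $\bar x=x$ is feasible. □

**Example-1:** Take vertices $1,2,3$, with root $3$ and supplies $(7,3,-10)$. The four arcs are $(1,3),(2,3),(1,2),(1,3)$, with $c=(0,0,1,2)$ and $u=(2,10,1,8)$. Let $B=\{1,2\}$ and $x=(1,1,0,0)$, so that $r=(6,2,-8)$ and $\|r\|=8$.

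For $j=1$ we have $s=6$ and $Q_0=3/4$. With $\theta=2/3$, the procedure runs until $s/\|r\|=1/2$. Saturating arc 1 brings this ratio to $5/7$, and saturating arc 3 brings it to $4/7$. One unit on arc 4 brings it to $3/6$. The new basis is $\{2,4\}$, and its basic solution $(2,4,1,4)$ is optimal.

### 3.3. The Algorithm

**Step 0: (Initialization)** Put $B=B_0$. For each $j\in B$, choose an interval of length one in $[0,u_j]$ that contains the point of $[0,u_j]$ nearest to $\bar x_j$. Draw the $x_j$ independently and uniformly from these intervals. Give the nonbasic variables their assigned bounds.

**Step 1: (Optimality Test)** If the basic solution of $B$ is feasible, output it and stop.

**Step 2: (Random Choices)** Draw $j\in B$ uniformly. Let $\theta$ be the largest of $2d$ independent uniform numbers in $(0,1)$.

**Step 3: (Sliding Operation)** Carry out SLIDE$(B,x,j,\theta)$. Stop if it reports infeasibility. Otherwise go to Step 1 with the returned state.

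Step 0 requires $u_j\ge1$, which holds for integral capacities. An *iteration* is one execution of Steps 2 and 3. It makes at most one pivot, and we count all iterations.

## 4. Estimation of the Number of Pivot Operations

We follow the distribution of the point $\xi=Ax$. Section 4.1 describes the curves on which it moves. Section 4.2 shows that an upper bound on its density shrinks by a fixed factor in every iteration.

### 4.1. Cells and Zones

The *cell* of a dual feasible basis $B$ is the set of points $Ax$ over all states $(B,x)$. It is a possibly unbounded parallelotope, whose interior corresponds to $0<x_B<u_B$. The next two propositions are familiar from the tilings of zonotopes [18].

**Proposition 4.1.** Distinct cells have disjoint interiors.

**Proof:** Let $(B,x)$ and $(B',x')$ be states with $Ax=Ax'=\xi$ and $0<x_B<u_B$. By complementary slackness, both vectors are optimal for (P) with right-hand side $\xi$. With the reduced costs $\bar c'$ of $B'$, we get

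$$0=c^T(x-x')=\sum_k\bar c'_k(x_k-x'_k).$$

Every term is nonnegative. By (ND), an index in $B\setminus B'$ would give a positive term. So $B=B'$. □

Thus $\xi$ determines the state, except on a set of measure zero.

Let $I$ and $z$ be as in Section 2.2. The *zone* of $I$ is the union of the cells of the dual feasible bases $I+k$.

**Proposition 4.2.** There are an interval $S$ and a continuous piecewise linear curve $\gamma:S\to\mathbb R^d$ such that

$$(w,s)\longmapsto \xi=A_Iw+\gamma(s)\qquad(0\le w\le u_I,\ s\in S)$$

is a bijection onto the zone, with $s=z^T(b-\xi)$. Its Jacobian determinant is constant. SLIDE in the direction $z$ keeps $w$ fixed and decreases $s$. In the cell of $I+k$, the vector $r=b-\xi$ satisfies

$$s\,\frac{\partial r}{\partial s}=v_ka_k,\tag{4.1}$$

where $v_k$ is the coefficient of $a_k$ when $r$ is written in the basis $I+k$.

**Proof:** By (2.1), the dual feasible bases $I+k$ are consecutive in the order of breakpoints. Put $x_I=0$. Let the variables $x_k$ of these bases travel in this order, one at a time, from their near bounds to their far bounds. All other variables keep their assigned bounds. Then $Ax$ traces a continuous curve, whose first and last pieces may be unbounded.

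Along this curve $s=z^T(b-Ax)$ decreases strictly, so we may use $s$ as its parameter. The cell of $I+k$ is obtained by adding the vectors $A_Iw$ to the $k$-th piece. The point $\xi$ determines $s$, and then $w$. This proves bijectivity, and SLIDE performs the same motion with $x_I=w$.

On the $k$-th piece, $\gamma'=-a_k/(z^Ta_k)$, so $z^T\gamma'=-1$. The linear form $y\mapsto\det[A_I,y]$ is a multiple of $z^Ty$. Hence the Jacobian determinant is constant. Finally $s=z^Tr=v_kz^Ta_k$, which gives (4.1). □

**Proposition 4.3.** For fixed $w$, the function $Q(s)=s^\lambda/\|r\|$ is positive, locally Lipschitz and nondecreasing on $S\cap(0,\infty)$.

**Proof:** Since $z^Tr=s>0$, we have $r\ne0$. This gives the first two properties. By (4.1), (N1) and (N2), almost everywhere

$$\Bigl|\,s\,\frac{\partial\|r\|}{\partial s}\Bigr|\le|v_k|\,\|a_k\|\le\lambda\|r\|.$$

Therefore $\dfrac{sQ'}{Q}=\lambda-\dfrac{s}{\|r\|}\dfrac{\partial\|r\|}{\partial s}\ge0$. □

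### 4.2. Change of the Distribution by One Iteration

Define

$$\rho(\xi)=\|b-\xi\|^{-2d},\qquad q=1-\frac1{2\lambda d-1}.$$

For a measurable set $E$ and $t\ge0$, let $\nu_t(E)$ be the probability that iteration $t+1$ takes place and starts with $\xi\in E$.

**Proposition 4.4.** If $\nu_t$ has a density at most $M\rho$, then $\nu_{t+1}$ has a density at most $qM\rho$.

**Proof:** We may ignore cell boundaries and points at which some $v_k$ vanishes, since they have measure zero. At every other point of a cell, the $d$ choices of $j$ correspond to $d$ pairs $(I,z)$ with $z^Tr>0$. Here $z$ is taken up to a positive factor. Each pair is chosen with probability $1/d$.

Fix one pair. By Proposition 4.2, volume on its zone is a constant multiple of $dw\,ds$, and the iteration does not change $w$. So we may compute densities on each curve $w=\text{const}$ separately.

Suppose that the slide starts at $s_0$. We have $\Pr[\theta\le y]=y^{2d}$ for $0\le y\le1$. By (3.2) and Proposition 4.3, the slide reaches a given $s\in S\cap(0,s_0)$ with probability $(Q(s)/Q(s_0))^{2d}$. Its stopping point therefore has density

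$$\frac{(Q^{2d})'(s)}{Q(s_0)^{2d}}\qquad\text{on } S\cap(0,s_0).$$

With the remaining probability it reaches $s=0$ or exhausts the list. By Proposition 3.2, these outcomes contribute nothing to $\nu_{t+1}$.

At the starting point, $\rho/Q^{2d}=s_0^{-2\lambda d}$. Hence the contribution of $(I,z)$ to the new density at $(w,s)$ is at most

$$\frac Md\,(Q^{2d})'(s)\int_s^\infty s_0^{-2\lambda d}\,ds_0
=\frac{2M\rho(\xi)}{2\lambda d-1}\cdot\frac{sQ'(s)}{Q(s)}.\tag{4.2}$$

Now fix $\xi$ in the interior of the cell of a basis $B$, with all $v_k\neq0$. Assume that the norm is differentiable at $r=b-\xi$, with gradient $g$. These conditions hold at almost every point of the cell. By Proposition 4.1, only $d$ pairs contribute at $\xi$, namely one with $I=B-k$ for each $k\in B$. For that pair, (4.1) gives

$$\frac{sQ'}{Q}=\lambda-\frac{v_k\,g^Ta_k}{\|r\|}.$$

By (3.1) and the homogeneity of the norm,

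$$\sum_{k\in B}v_k\,g^Ta_k=g^Tr=\|r\|.$$

So the $d$ values of $sQ'/Q$ add up to $\lambda d-1$. Summing (4.2), we find that the new density is at most

$$\frac{2(\lambda d-1)}{2\lambda d-1}\,M\rho(\xi)=qM\rho(\xi).\qquad □$$

### 4.3. Number of Iterations

The next proposition needs no integrality of $b$ or $u$.

**Proposition 4.5.** Suppose that the initial $x_B$ is uniform on a cube of side $h$ within its bounds, and that the deficiency is at most $D$ on this cube. Let $\tau$ be the number of iterations performed until the algorithm stops or the deficiency is less than $\delta>0$. If $C=(2D^2/(h\delta))^d\ge1$, then

$$\Pr[\tau>t]\le Cq^t,\qquad \mathrm E[\tau]\le2\lambda d\,(1+\ln C).$$

**Proof:** Put $J=|\det A_{B_0}|$. The initial point $\xi$ has density $1/(h^dJ)$ on a set where $\rho\ge D^{-2d}$. By Proposition 4.4, $\nu_t$ has density at most $q^tM\rho$, with $M=D^{2d}/(h^dJ)$.

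Let $K$ be the unit ball of the norm. By (N1), $K\subset A_{B_0}[-1,1]^d$, so $\operatorname{vol}K\le2^dJ$. Therefore

$$\Pr[\tau>t]\le q^tM\int_{\|r\|\ge\delta}\|r\|^{-2d}\,dr
=q^tM\,\delta^{-d}\operatorname{vol}K\le Cq^t .$$

For $t_0=\lceil(2\lambda d-1)\ln C\rceil$ we have $Cq^{t_0}\le1$. Hence

$$\mathrm E[\tau]=\sum_{t\ge0}\Pr[\tau>t]\le t_0+\frac1{1-q}\le2\lambda d\,(1+\ln C).\qquad □$$

**Theorem 4.6.** Let $b$ and the finite entries of $u$ be integral. Let $V$ be the sum of the violations of the dual feasible basis $B_0$. Then the algorithm finds an optimal basis or proves that (P) is infeasible, and its expected number of iterations is at most

$$2\lambda d^2\ln\bigl(6\Delta\lambda^2(V+d)^2\bigr).$$

Each iteration makes at most one long-step pivot.

**Proof:** After Step 0, $|v_j|$ exceeds the violation of $j$ by at most one. By (3.1) and (N2), the deficiency is at most $D=\lambda(V+d)$.

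The basic solution of a basis $B$ has entries that are multiples of $1/|\det A_B|$. So a nonzero violation is at least $1/\Delta$. As $x_j$ is within its bounds, $|v_j|$ is at least the violation of $j$. By (N1), every iteration therefore starts with $\|r\|\ge1/\Delta$.

Apply Proposition 4.5 with $h=1$ and $\delta=1/\Delta$, and note that $1+\ln C\le d\ln(6\Delta D^2)$. Correctness follows from Proposition 3.2. □

## 5. Applications and a Lower Bound

### 5.1. Capacitated Networks

**Theorem 5.1.** Consider a connected network with $n\ge2$ vertices, $m\ge2$ arcs, real costs, integral supplies and finite positive integral capacities. Let $\Gamma$ be the sum of the capacities and the absolute values of the supplies. From any spanning tree, the algorithm solves the minimum cost flow problem in at most

$$4n^2\ln(3n\Gamma)$$

expected iterations. An iteration makes at most one long-step pivot and takes $O(m\log m)$ arithmetic operations.

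**Proof:** Use the norm of Proposition 3.1(1), so that $\lambda=\Delta=1$. For a tree arc $j$ we have $|\bar x_j|\le\Gamma-u_j\le\Gamma-1$. Hence $V+d\le d\Gamma$, and Theorem 4.6 gives the bound.

The potential, the basic solution and the cut of a tree arc are found in $O(m)$ operations. The breakpoints are sorted in $O(m\log m)$ operations. While one arc moves, only two entries of $r$ change, so $\|r\|$ has at most three linear pieces. On each piece, (3.2) is a linear inequality. Thus each listed arc takes $O(1)$ operations. □

If the arc costs are convex and piecewise linear with integral breakpoints, we may replace each linear piece by a parallel arc. This changes neither $n$ nor $\Gamma$. So the same pivot bound holds however many pieces there are.

### 5.2. Totally Unimodular Programs

**Theorem 5.2.** Let $b$ and the finite entries of $u$ be integral, and let a dual feasible basis with total violation $V$ be given.

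(1) If $A$ is totally unimodular, the algorithm solves (P) in at most $4d^2\ln(3(V+d))$ expected iterations. Each takes a number of arithmetic operations polynomial in $m$.

(2) For any integral $A$, the expected number of iterations is $O(\Delta d^2\log(2\Delta(V+d)))$.

**Proof:** The iteration bounds follow from Proposition 3.1(2) and Theorem 4.6. It remains to carry out SLIDE in case (1).

By duality,

$$\|r\|=\max\{\pi^Tr:\ -1\le a_k^T\pi\le1\text{ for all }k\}.$$

The vertices of this polytope are integral, so they satisfy $a_k^T\pi\in\{0,\pm1\}$. Let one variable move by $t\in[0,\ell]$, where $\ell$ is the distance at which it reaches its far bound or $s$ vanishes. Then the deficiency $f(t)$ is convex and piecewise linear, with slopes in $\{0,\pm1\}$. Consequently

$$f(t)=\max\Bigl\{f(0)-t,\ \min_{[0,\ell]}f,\ f(\ell)-(\ell-t)\Bigr\}.$$

The three constants are values of linear programs with totally unimodular matrices, in which $c$ does not appear. Such programs are solvable in polynomially many arithmetic operations for arbitrary real data [19]. Once $f$ is known, (3.2) is solved as in Theorem 5.1. □

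When all $u_j=\infty$, the dual problem is $\max\{b^Tp:A^Tp\le c\}$. Our algorithm is then the ordinary simplex method on this polyhedron in $\mathbb R^d$. In this case the dependence on the data can be removed. The count of rounds below is a variant of an argument of Goemans, reported in [17].

**Theorem 5.3.** Let $A$ be totally unimodular with $d\ge2$, let all $u_j=\infty$, and let $b$ and $c$ be real. From any dual feasible basis, a restarted version of the algorithm solves (P) with $O(d^3\log d)$ expected ordinary dual simplex pivots.

**Proof:** We work in rounds. At the start of a round, let $\mu>0$ be the largest violation of the current basis. Draw each basic $x_j$ uniformly from the interval of length $\mu$ that starts at $\max\{\bar x_j,0\}$. Run Steps 1–3 until the algorithm stops or the largest violation is at most $\mu/(2d)$.

Proposition 4.5 applies with $h=\mu$, $D=2d\mu$ and $\delta=\mu/(2d)$. So a round takes $O(d^2\log d)$ expected iterations, whatever happened before it.

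Suppose that $R$ rounds are started, with values $\mu_1,\dots,\mu_R$. Then $\mu_i=w_i^Tb$, where $-w_i\in\{0,\pm1\}^d$ is a row of a basis inverse. Hence the system

$$w_i^Ty\ge2d\,w_{i+1}^Ty\quad(1\le i<R),\qquad w_R^Ty\ge1$$

has the solution $b/\mu_R$. Its coefficients are integers of absolute value at most $3d$. By Cramer's rule on a minimal face, it has a solution with $\|y\|_\infty\le d!\,(3d)^d\le(2d)^{2d}$. Then

$$(2d)^{R-1}\le w_1^Ty\le d\,(2d)^{2d},$$

and so $R\le2d+1$. □

### 5.3. A Quadratic Lower Bound

Dual transportation polyhedra can have quadratic diameter [2, 3]. We check that finite capacities and long steps give no shortcut in the classical example.

**Proposition 5.4.** For every even $n\ge4$, there is a network as in Theorem 5.1, with $\Gamma=O(n^3)$, and a spanning tree from which every sequence of long-step pivots needs at least $(n/2-1)^2$ pivots to reach an optimal basis. The same holds with the capacities removed.

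**Proof:** Put $N=n/2$. Take $N$ sources, $N$ sinks and all arcs $(i,j)$ from a source to a sink, with cost $(i-j)^2$ and capacity $2N$. Regard the arcs as positions in an $N\times N$ array. Let $T_0$ consist of the first row and the last column. Let $T_1$ consist of the first column and the last row. Choose the supplies so that one unit on each arc of $T_1$ is a feasible flow.

For $i<i'$ and $j<j'$ we have

$$c_{ij}+c_{i'j'}<c_{ij'}+c_{i'j}.\tag{5.1}$$

The reduced costs satisfy the same inequality. It follows that $T_0$ and $T_1$ have nonnegative reduced costs, and that the flow on $T_1$ is optimal.

Consider a tree with nonnegative reduced costs and all nonbasic flows zero. Its basic flows are at most $2N-1$ in absolute value. So a leaving arc has negative flow, and the initial slope is at most $2N-1$. Passing a breakpoint would lower the slope by $2N$. Hence every pivot is ordinary, and all trees reached from $T_0$ are of this kind.

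By (5.1), the arcs of reduced cost zero at such a tree form a chain in the componentwise order. The tree has $2N-1$ arcs, so it is this whole chain, a monotone lattice path from $(1,1)$ to $(N,N)$. By complementary slackness, $T_1$ is the only optimal tree of this kind.

Two such paths that differ in one arc differ by the flip of one corner. A pivot therefore changes $\sum_{(i,j)\in T}(j-i)$ by exactly $2$. This sum is $(N-1)^2$ for $T_0$ and $-(N-1)^2$ for $T_1$. So at least $(N-1)^2$ pivots are needed. Without capacities all pivots are ordinary, and the same argument applies. □
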